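# Approximation of Compact Linear Average Cost Control Problems Without Ergodicity or Controllability

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a priori error bounds for the linear programming (LP) approximation of constrained average cost Markov control processes with linear dynamics. The state-action set is compact, the costs are Lipschitz but need not be convex, and the initial distribution is a decision variable. The state-action set is either a product, or it is convex and some policy keeps a margin $r$ from its boundary. We show that polynomial test functions of degree $O(\varepsilon^{-1})$ in the first case, and $O((r\varepsilon)^{-1}\log^{3/2}(2/(r\varepsilon)))$ in the second, give accuracy $\varepsilon$. The constants depend only on the dimension. No mixing time, stability margin, controllability constant or noise density enters. In fixed dimension, a finite LP of size polynomial in $1/\varepsilon$ (and $1/r$) yields a policy that respects the state-action constraints exactly and attains the optimal cost and the average cost constraint up to $2\varepsilon$. The number of test functions is of optimal order, up to the logarithm in the second case. No such uniform bound survives arbitrarily small nonlinear perturbations of the dynamics.**

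## I. Introduction

The long-run average cost problem for a Markov control process (MCP) is a linear program over invariant state-action measures [2]. This formulation accepts secondary cost constraints, and it needs no ergodicity when the initial distribution is optimized together with the policy. It is infinite-dimensional, so its use depends on knowing how large a finite approximation has to be.

Building on [3], Sutter, Mohajerin Esfahani and Lygeros [1] proposed a scheme in two steps. The first step tests invariance against $k$ functions and penalizes the residual. The second restricts the measure to finitely many points. They proved that the first step converges for weakly continuous transition laws, and they left two questions open: to bound its error explicitly, and to recover near-optimal policies.

The quantitative results known to us follow two lines. The first approximates a value function or a dual solution. In [4] this gives explicit bounds for transition laws that are Lipschitz in total variation, and in [7] it gives rates for moment relaxations of discounted deterministic problems. Such bounds depend on the regularity of the function being approximated. The second line discretizes the state. For constrained average cost problems, [5] obtains near-optimal policies under total variation continuity, drift and minorization conditions. The bounds of [6] allow weaker continuity, but still involve ergodicity constants. Without ergodicity, LP characterizations and convergent relaxations are available [8], [9], but to our knowledge no a priori rate.

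Linear systems with state and input constraints show what is missing. Their noise may be discrete, confined to a subspace, or absent. They may contain integrators, undamped oscillators, and modes that are arbitrarily slow or barely controllable. The constants above are then infinite or arbitrarily large. For unconstrained linear-quadratic problems, quadratic test functions suffice [10], but this does not extend to general costs.

We answer both questions of [1] for linear systems with a compact state-action set and Lipschitz costs, provided the set is a product, or is convex and can be respected with a margin $r$. The degree of the test functions, the penalty and the size of the finite LP can all be fixed from the dimension, the accuracy and $r$. They need no other information about the system matrices or the noise law. Compactness forces bounded noise, so the Gaussian example of [1] is not covered.

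The proof does not approximate a value function. It turns a solution of the relaxed program into an exact trajectory in three stages.

1. We embed the system in a sphere on which one time step becomes an orthogonal map. The distortion depends only on the dimension. This is a controlled analogue of the Kreiss matrix theorem [13], and we derive it from the peak gain inequality of Boyd and Doyle [14].
2. We smooth the solution with a positive polynomial kernel on that sphere. Such kernels are classical [11] and underlie rates in polynomial optimization [12]. Here they convert finitely many moment equations into exact stationarity.
3. In the convex case, we remove the remaining rare constraint violations causally, one time scale at a time. This uses constraint tightening as in tube-based predictive control [15], and resembles the truncation of gradients in [16].

Section II fixes the notation, and Section III states the assumptions and the infinite LP. Section IV contains the main results for the two approximation steps. Section V gives an example and shows which parts of the results cannot be improved. Section VI concludes. The rounding theorem, on which the other bounds rest, is proved in the appendices.

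## II. Preliminaries and Notation

We consider a constrained Markov control model

$$(X,A,\{A(x)\,|\,x\in X\},Q,c,d,\ell)$$

as in [1], with $X\subset\mathbb R^n$, $A\subset\mathbb R^m$, $n\ge1$ and $m\ge0$. Each $A(x)$ is nonempty, and $Q$ is a stochastic kernel on $X$ given $\mathbb K:=\{(x,a)\,|\,x\in X,\ a\in A(x)\}$. For an admissible (randomized, history-dependent) policy $\pi$ and an initial distribution $\nu$, let

$$J_c(\pi,\nu):=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_\nu\sum_{t=0}^{T-1}c(x_t,a_t),$$

and define $J_d$ likewise. The control problem is

$$\rho_{\min}:=\inf_{\pi,\nu}\{J_c(\pi,\nu)\,:\,J_d(\pi,\nu)\le\ell\}.\tag{1}$$

The kernel $Q$ is that of the linear system

$$x_{t+1}=\Phi x_t+\Gamma a_t+\xi_t,\tag{2}$$

where the $\xi_t$ are i.i.d. copies of a random vector $\xi$. Put $D:=n+m$. For $z=(x,a)$ write $V_0z:=x$ and $V_1z:=\Phi x+\Gamma a$.

*Definition 1:* A random sequence $(y_t)_{t\ge0}$ is *causal* if each $y_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$ and of a random seed independent of the noise. A *trajectory* is a causal sequence in $\mathbb R^D$ with $V_0y_{t+1}=V_1y_t+\xi_t$ for all $t$.

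Every pair $(\pi,\nu)$ can be realized as a trajectory in $\mathbb K$. Conversely, a trajectory in $\mathbb K$ defines a pair with the same state-action law: take for $\nu$ the law of $V_0y_0$, and for $\pi_t$ the conditional law of the action given the history. A controller can also run the trajectory directly, since (2) reveals the past noise.

We write $\mathcal P(\mathbb K)$ for the probability measures on $\mathbb K$ and $\langle\mu,f\rangle:=\int f\,\mathrm d\mu$. Under the assumptions below,

$$\mathbb B:=\operatorname{conv}\mathbb K-\operatorname{conv}\mathbb K$$

is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^D$, in which $\mathbb K$ has diameter one. The associated Wasserstein distance of order one is $\mathsf d_{\mathrm W}$.

## III. Infinite LP Characterization

The following assumption is in force unless stated otherwise.

*Assumption 2:*

(i) The set $\mathbb K$ is compact and is not contained in a hyperplane.

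(ii) The functions $c,d:\mathbb K\to\mathbb R_{\ge0}$ are $1$-Lipschitz for $\|\cdot\|$.

(iii) Problem (1) is feasible.

(iv) One of the following holds.

- (a) $\mathbb K=X\times A$.
- (b) $\mathbb K$ is convex, and there are $r>0$ and a trajectory $\bar z$ with $\bar z_t+r\mathbb B\subset\mathbb K$ almost surely for all $t$.

The hyperplane condition can always be arranged by taking coordinates on the affine hull of $\mathbb K$. Condition (ii) is a choice of units: a function with Euclidean Lipschitz constant $L$ satisfies it after division by $L\operatorname{diam}\mathbb K$. Case (a) needs no convexity and includes finite action sets. Case (b) allows joint constraints on state and input. Without noise, it holds whenever the convex set $\mathbb K$ has an equilibrium in its interior.

Since $Q$ is a kernel on $X$, the definition of the model already implies

$$V_1\mathbb K+\operatorname{supp}\xi\subset X=V_0\mathbb K.\tag{3}$$

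Let $\mathsf L^\star u(z):=u(V_0z)-\mathbb E\,u(V_1z+\xi)$, and consider

$$\mathsf P:\ \begin{cases}\min\limits_{\mu\in\mathcal P(\mathbb K)}&\langle\mu,c\rangle\\ \ \text{s.t.}&\langle\mu,\mathsf L^\star u\rangle=0\quad\text{for all continuous }u:X\to\mathbb R\\ &\langle\mu,d\rangle\le\ell.\end{cases}$$

Denote its value by $J^\star(\ell)$.

*Theorem 3 ([1, Theorem 3]):* The program $\mathsf P$ is solvable, and $\rho_{\min}=J^\star(\ell)$.

The function $J^\star$ is convex and nonincreasing, and its finite values lie in an interval of length one. We say that the average cost constraint has *slack* $\varsigma>0$ if $J^\star(\ell-\varsigma)<\infty$. Convexity then gives

$$J^\star(\ell)-J^\star(\ell+s)\le \frac s\varsigma\quad(s\ge0),\qquad J^\star(\ell-s)-J^\star(\ell)\le \frac s\varsigma\quad(0\le s\le\varsigma).\tag{4}$$

## IV. Finite LP Approximation

### A. Step (I): Error of the semi-infinite LP

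Fix a degree $N$. The operator $\mathsf L^\star$ maps polynomials of degree at most $N$ on $\mathbb R^n$ to polynomials of degree at most $N$ on $\mathbb R^D$. It uses only the moments of $\xi$ up to order $N$.

Choose polynomials $u_1,\dots,u_k$ of degree at most $N$ such that $\mathsf L^\star u_1,\dots,\mathsf L^\star u_k$ is an orthonormal basis of this image. The inner product is that of the uniform probability on $\operatorname{conv}\mathbb K$. Then $k\le(N+1)^n$. The relaxation of [1] is

$$\mathsf P^{(k)}(\lambda):\ \begin{cases}\min\limits_{\mu\in\mathcal P(\mathbb K),\ \eta\ge0}&\langle\mu,c\rangle+\lambda\eta\\ \quad\text{s.t.}&|\langle\mu,\mathsf L^\star u_i\rangle|\le\eta\quad\forall i\le k\\ &\langle\mu,d\rangle\le\ell+\eta,\end{cases}$$

with value $J_k^\star(\lambda)$. Normalizing the images $\mathsf L^\star u_i$, instead of the $u_i$, is what allows $\lambda$ to be chosen independently of the dynamics.

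The main result says that every nearly feasible measure can be realized by a policy.

*Theorem 4 (Rounding):* There is an absolute constant $C\ge1$ with the following property. Let Assumption 2 hold, let $\varepsilon\in(0,1)$, and let

$$N\ge\begin{cases}CD^7\,\varepsilon^{-1}&\text{in case (a)},\\[2pt] CD^7\,(r\varepsilon)^{-1}\log^{3/2}\!\big(2/(r\varepsilon)\big)&\text{in case (b)}.\end{cases}\tag{5}$$

Suppose that $\mu\in\mathcal P(\mathbb K)$ satisfies $|\langle\mu,\mathsf L^\star u_i\rangle|\le N^{-CD^2}$ for all $i\le k$. Then there are an admissible policy $\pi$ and an initial distribution $\nu$ under which

$$\mathsf d_{\mathrm W}\big(\operatorname{law}(x_t,a_t),\mu\big)\le\varepsilon\qquad\text{for every }t\ge0.$$

*Proof:* The pair $(\pi,\nu)$ is constructed in Appendices I–III. ∎

The construction does not use $c$ or $d$, so one policy reproduces all Lipschitz averages of $\mu$ at once. This gives both the error bound and the policy.

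*Theorem 5:* Let Assumption 2 and (5) hold, and let $\lambda\ge2N^{CD^2}$.

1) Let $(\mu,\eta)$ be feasible for $\mathsf P^{(k)}(\lambda)$ with objective value at most $J^\star(\ell)+\varepsilon$. Then Theorem 4 applies to $\mu$, and the resulting pair satisfies
$$J_c(\pi,\nu)\le\langle\mu,c\rangle+\varepsilon\le J^\star(\ell)+2\varepsilon,\qquad J_d(\pi,\nu)\le\ell+2\varepsilon.$$

2) We have
$$J^\star(\ell+2\varepsilon)-\varepsilon\le J_k^\star(\lambda)\le J^\star(\ell).$$
In particular, $J^\star(\ell)-J_k^\star(\lambda)$ is at most $\varepsilon$ if there is no average cost constraint, and at most $(1+2/\varsigma)\varepsilon$ if that constraint has slack $\varsigma$.

*Proof:* The oscillation of $c$ is at most one, so
$$\lambda\eta\le J^\star(\ell)+\varepsilon-\langle\mu,c\rangle\le2.$$
Hence $\eta\le N^{-CD^2}\le\varepsilon$, and Theorem 4 applies. At every time, the expectations of $c$ and $d$ are within $\varepsilon$ of $\langle\mu,c\rangle$ and $\langle\mu,d\rangle$. This proves 1).

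The upper bound in 2) holds because $\mathsf P^{(k)}(\lambda)$ relaxes $\mathsf P$. For the lower bound, apply 1) to an optimizer, which exists by compactness, and use Theorem 3 at level $\ell+2\varepsilon$. The last claim follows from (4). ∎

### B. Step (II): A finite LP and its policy

For a finite set $\mathbb K_0\subset\mathbb K$, let $\mathsf P^{(k)}_{\mathbb K_0}(\lambda)$ be the program $\mathsf P^{(k)}(\lambda)$ restricted to measures on $\mathbb K_0$. This is the LP dual of the finite programs in [1, Section IV-B]. We call $\mathbb K_0$ a $\delta_0$-*net* if every point of $\mathbb K$ lies within $\|\cdot\|$-distance $\delta_0$ of it.

*Theorem 6:* Let Assumption 2 and (5) hold. Put

$$\lambda:=2N^{CD^2},\qquad\delta_0:=\frac{\varepsilon}{2\lambda(2N)^{D+3}},$$

and let $\mathbb K_0$ be a $\delta_0$-net.

1) The value of $\mathsf P^{(k)}_{\mathbb K_0}(\lambda)$ lies in $[J^\star(\ell+2\varepsilon)-\varepsilon,\ J^\star(\ell)+\varepsilon]$. Rounding any optimizer gives a pair with $J_c\le J^\star(\ell)+2\varepsilon$ and $J_d\le\ell+2\varepsilon$.

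2) Suppose that the average cost constraint has slack $\varsigma\ge2\varepsilon$. Then the same procedure at level $\ell-2\varepsilon$ gives a pair with $J_d\le\ell$ and $J_c\le J^\star(\ell)+2(1+1/\varsigma)\varepsilon$.

3) There is a $\delta_0$-net with at most $(3/\delta_0)^D=N^{O(D^3)}$ points. In case (b), and for $\beta\in(0,1)$, any number of independent uniform samples from $\mathbb K$ that is at least
$$(2/\delta_0)^D\big(D\log(5/\delta_0)+\log(1/\beta)\big)$$
gives a $\delta_0$-net with probability at least $1-\beta$.

*Proof:* Let $f$ be a polynomial of degree at most $N$, and let $\|f\|_\infty$ be its supremum norm on $\operatorname{conv}\mathbb K$. Markov's polynomial inequality on segments gives
$$|\nabla f(z)^\top(z'-z)|\le2N^2\|f\|_\infty\qquad(z,z'\in\operatorname{conv}\mathbb K).$$
Subtracting two such expressions shows that $f$ is $4N^2\|f\|_\infty$-Lipschitz for $\|\cdot\|$.

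Shrink $\operatorname{conv}\mathbb K$ by the factor $1/(4N^2)$ towards a maximizer of $|f|$. By the same inequality on segments, $|f|\ge\|f\|_\infty/2$ on the resulting set. Hence $\|f\|_\infty\le2(2N)^D\|f\|_{L^2}$, and each $\mathsf L^\star u_i$ is $(2N)^{D+3}$-Lipschitz.

Now move the mass of an optimizer of $\mathsf P$ to nearest points of $\mathbb K_0$. The result is feasible with $\eta=(2N)^{D+3}\delta_0$, and its objective value is at most
$$J^\star(\ell)+\delta_0+\lambda\eta\le J^\star(\ell)+\varepsilon.$$
Theorem 5 gives 1), and (4) then gives 2).

The first claim of 3) is the usual volume bound. For the second, cover $\mathbb K$ by at most $(5/\delta_0)^D$ balls of radius $\delta_0/2$ centred in $\mathbb K$. By convexity, each ball contains a subset of $\mathbb K$ of relative volume $(\delta_0/2)^D$. A union bound shows that all the balls are hit with probability at least $1-\beta$. ∎

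The cutting plane method of [1] can replace the net. When it stops with tolerance $\varepsilon$, its finite LP has value at most $J_k^\star(\lambda)+\varepsilon$ by [1, Lemma 10]. Theorem 5 therefore applies to the corresponding primal optimizer.

## V. Examples — Scope and Sharpness

Consider $n$ storage units
$$x_{t+1}=x_t+\Gamma(a_t-w_t),\qquad\Gamma=\operatorname{diag}(h_1,\dots,h_n),\quad0<h_i\le\tfrac12.$$
The demands $w_t$ are i.i.d. with an arbitrary law on $[-\frac12,\frac12]^n$. Let
$$\mathbb K=\{(x,a)\,:\,|x_i|\le1,\ |a_i|\le1,\ |x_i+h_ia_i|\le1-h_i/2\ \ \forall i\}.$$
The feedback $a=-\Gamma^{-1}x$, started at the origin, stays in $\frac12\mathbb K$. Since $\mathbb B=2\mathbb K$, case (b) holds with $r=1/4$.

Unit $i$ needs of order $1/h_i$ steps to cross its range. In a nearest-neighbour grid model with spacing above $3h_i$, it never moves at all. In contrast, the size of the LP in Theorem 6 is the same for all $h_1,\dots,h_n$ and all demand laws.

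The next result concerns the rate, the role of Assumption 2(iv), and the role of linearity. In all three parts $d=0$, $\ell=0$, and $\lambda\geq0$ is arbitrary.

*Proposition 7:*

1) For each $n$ there is a system satisfying both (a) and (b), with $r=1/4$, that has the following property. For any $k$ continuous test functions, some $1$-Lipschitz cost gives $J^\star-J_k^\star(\lambda)\ge\frac1{16}(k+1)^{-1/n}$.

2) For each $N$ there is a linear model with $n=m=1$ and convex $\mathbb K$, satisfying Assumption 2(i)–(iii), whose relaxation of degree $N$ has error at least $1/2$.

3) For each $N$ there are smooth uncontrolled maps of a cylinder in $\mathbb R^3$, arbitrarily $C^\infty$-close to the identity, whose relaxation of degree $N$ has error at least $1/8$ for a $1$-Lipschitz cost.

*Proof:* 1) Take $\mathbb K=[-1,1]^{n+1}$ and $x_{t+1}=\xi_t$, with $\xi$ uniform on $[-\frac12,\frac12]^n$. By Carathéodory's theorem, some probability with at most $k+1$ atoms gives the test functions the same integrals as the law of $\xi$. Let $c$ be half the $\ell_\infty$-distance from $x$ to these atoms. Then $J_k^\star(\lambda)=0$. With probability at least $1/2$, the distance from $\xi$ to the atoms exceeds $\frac14(k+1)^{-1/n}$. This gives the lower bound on $J^\star=\mathbb E\,c(\xi)$.

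2) Take $X=[0,1]$ and $x_{t+1}=\xi_t$. Let $\xi$ equal $0$ with probability $1/2$ and be uniform otherwise. The $N$-point Gauss quadrature rule for this law has positive weights, is exact up to degree $N$, and has a smallest node $s>0$. Let $A(x)=[0,\min\{1,x/s\}]$ and $c=1-a$. The quadrature rule with $a=1$ gives $J_k^\star(\lambda)=0$, whereas $J^\star\ge1/2$.

3) Let $X=\{(y,s)\in\mathbb R^2\times[0,1]:|y|\le1\}$ and $c=|y|/2$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one for $|y|\le1/4$ and is positive exactly for $|y|<1/2$. Put $e(s)=(\cos(N+1)\pi s,\ \sin(N+1)\pi s)$. For $0<h\le1/4$, consider
$$(y,s)\mapsto\big(y+h\chi(y)e(s),\ s\big).$$
The test function $y^\top e(s)$ shows that $\chi$ has integral zero under every invariant measure. Hence $J^\star\ge1/4$.

For $i=0,\dots,N+1$, put mass $2^{-N-1}\binom{N+1}{i}$ at $s=i/(N+1)$, with $y=0$ for even $i$ and $y=(h,0)$ for odd $i$. The map exchanges these two values of $y$. So $\langle\mu,\mathsf L^\star u\rangle$ is a multiple of a finite difference of order $N+1$ of $s\mapsto u(0,s)-u((h,0),s)$. It vanishes when $\deg u\le N$. Thus $J_k^\star(\lambda)\le h/4\le1/16$. ∎

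In fixed dimension, Theorem 5 uses $k=O(\varepsilon^{-n})$ test functions in case (a). Part 1) shows that no family chosen independently of the cost achieves a better order. For fixed $r\le1/4$, the same holds in case (b) up to a power of $\log(1/\varepsilon)$.

## VI. Conclusions

For linear systems satisfying Assumption 2, the two-step scheme of [1] has a priori error bounds, and its solutions can be rounded to near-optimal pairs of a policy and an initial distribution. The size of the scheme depends only on the dimension, the accuracy and, for convex constraints, the margin $r$. Slow mixing and poor controllability do not increase it.

We have not optimized the powers of $D$, and the bound on the number of points in Theorem 6 is too large for direct use. It remains open whether the logarithm in (5) is necessary, and whether similar uniform bounds hold for unbounded noise or for semidefinite relaxations.

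## Appendix I
## Estimates for the Linear System

We first normalize the model. Under any policy, a limit point of $T^{-1}\sum_{t<T}\mathbb E(x_t,a_t)$ is a point $z^*\in\operatorname{conv}\mathbb K$ with $V_0z^*=V_1z^*+\mathbb E\xi$. After translating by $z^*$, we may assume that
$$\mathbb E\xi=0,\qquad0\in\operatorname{conv}\mathbb K\subset\mathbb B.$$
Then $0$ lies in the convex hull of $\operatorname{supp}\xi$. Taking convex hulls and differences in (3) gives

$$V_1\mathbb B\pm\xi'\subset V_0\mathbb B\qquad\text{for all }\xi'\in\operatorname{supp}\xi\cup\{0\}.\tag{6}$$

By John's theorem, there is a Euclidean norm on $\mathbb R^D$ with $|z|\le\|z\|\le\sqrt D\,|z|$. Transposes and traces on $\mathbb R^D$ refer to this norm. For matrices, $|\cdot|$ is the Euclidean operator norm and $|\cdot|_{\mathrm F}$ is the Frobenius norm.

Given numbers $1\le T_1\le\dots\le T_n$ and a set $I\subset\{1,\dots,n\}$, consider independent geometric variables on $\{1,2,\dots\}$ with means $T_i$, $i\in I$. Let $g_I$ be the probability mass function of their sum. The empty sum is zero. Then

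$$\kappa:=3^{-n}\sum_{I}2^{|I|}g_I\tag{7}$$

is a probability mass function on $\{0,1,\dots\}$.

For a block matrix $U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}$ with $U_{11}$ of size $n\times n$, the *impulse response* is $h_0:=U_{22}$ and $h_l:=U_{21}U_{11}^{l-1}U_{12}$ for $l\ge1$. Part 1) of the next lemma is the Boyd–Doyle bound [14]. We include its short proof.

*Lemma 8:* Let $|U|\le1$.

1) We have $\sum_l|h_l|\le2n+1$ and $U_{21}U_{11}^l\to0$.

2) For suitable $T_1,\dots,T_n$, we have $|h_l|\le3^n\kappa(l)$ for all $l$.

*Proof:* 1) Since $U_{21}^\top U_{21}\preceq I-U_{11}^\top U_{11}$, telescoping shows that the block column $(U_{21}U_{11}^i)_{i\ge0}$ is a contraction. In particular its entries tend to zero. Likewise, the block row $(U_{11}^jU_{12})_{j\ge0}$ is a contraction.

Their product is the Hankel matrix $(h_{i+j+1})_{i,j\ge0}$. It has rank at most $n$, so its nuclear norm is at most $n$. The nuclear norm dominates the sum of the norms of any blocks lying in distinct block rows and distinct block columns. Apply this to the diagonal and to the first superdiagonal, and add $|h_0|\le1$.

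2) By a complex unitary change of state coordinates, make $U_{11}$ upper triangular with diagonal $\alpha_1,\dots,\alpha_n$. Put $s_i:=(1-|\alpha_i|^2)^{1/2}$. Column $i$ of $U_{21}$ and row $i$ of $U_{12}$ have norm at most $s_i$. For $i<j$, the principal submatrix $E$ of $U_{11}$ on $\{i,j\}$ is a contraction. Therefore
$$0\le\det(I-E^*E)=s_i^2s_j^2-|(U_{11})_{ij}|^2.$$

For $l\geq1$, expand $h_l$ over nondecreasing index sequences of length $l$. Consider a sequence that visits exactly the indices in $I$, with $l_i\ge1$ visits to $i$. Its contribution has norm at most
$$\prod_{i\in I}s_i^2|\alpha_i|^{l_i-1}\le2^{|I|}\prod_{i\in I}(1-|\alpha_i|)|\alpha_i|^{l_i-1}.$$
Summing gives the claim with $T_i=1/(1-|\alpha_i|)$. Indices with $|\alpha_i|=1$ contribute nothing, and for them we set $T_i=1$. The term $I=\emptyset$ covers $h_0$. Finally, sort the $T_i$. ∎

For $\alpha\in(0,1]$ and $P\succeq0$, define

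$$M:=I-V_0^\top PV_0+\alpha^2V_1^\top PV_1.\tag{8}$$

If $M\succeq0$, the map

$$(\alpha P^{1/2}V_1z,\ z)\ \mapsto\ (P^{1/2}V_0z,\ M^{1/2}z)\tag{9}$$

is an isometry between two subspaces of $\mathbb R^n\times\mathbb R^D$. Let $U$ be its extension by zero on the orthogonal complement. Then $U^\top$ inverts (9).

The next lemma is the source of uniformity. The matrix $P$ may be arbitrarily large, but $M$ may not.

*Lemma 9:* If $P\succeq0$ and $M\succeq0$, then $|M^{1/2}z|\le(2n+1)\|z\|$ for all $z$.

*Proof:* Let $z_0\in\mathbb B$. By (6), there are $z_t\in\mathbb B$ with $V_0z_{t+1}=\alpha V_1z_t$. The vectors $s_t:=P^{1/2}V_0z_t$ are bounded and satisfy $(s_t,M^{1/2}z_t)=U(s_{t+1},z_t)$. Iterating gives
$$M^{1/2}z_0=\sum_{l=0}^Th_lz_l+U_{21}U_{11}^Ts_{T+1}.$$
Let $T\to\infty$, and use $|z_l|\le1$ and part 1) of Lemma 8. ∎

*Lemma 10:* There are symmetric matrices $S\succ0$ on $\mathbb R^D$ and $G\succeq0$ on $\mathbb R^n$, a matrix $R$ with $V_0R=I$, and a function $\kappa$ of the form (7) with the following properties. Here $W:=I-RV_0$, $F:=RV_1$, and $G^+$ is the pseudoinverse of $G$.

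1) $V_0S^2V_0^\top=V_1S^2V_1^\top+G^2$ and $|S|\le5D^2$.

2) $|S^{-1}z|^2\le\frac12$ for $z\in\mathbb B$. Almost surely, $\xi=GG^+\xi$ and $|G^+\xi|^2\le\frac12$.

3) $\sum_{l\ge0}|F^lRG|_{\mathrm F}^2\le25D^4$.

4) $|F^lWz|\le3^n(2n+1)\kappa(l)\|z\|$ for all $l\ge0$ and all $z$.

*Proof:* Choose a basis $\xi^1,\dots,\xi^{n'}$ of the span of $\operatorname{supp}\xi$ that has maximal volume among bases contained in $\operatorname{supp}\xi$. Every point of the support has coordinates in $[-1,1]$ in this basis. Thus, almost surely,
$$\xi\xi^\top\preceq\Xi:=n\sum_i\xi^i\xi^{i\top}.$$

Consider the semidefinite program
$$\min\{\operatorname{tr}Z\,:\,Z\succeq I,\ V_0ZV_0^\top-V_1ZV_1^\top\succeq\Xi\}.$$
Its dual maximizes $\operatorname{tr}M+\operatorname{tr}(P\Xi)$ over $P\succeq0$ and $M\succeq0$ related by (8) with $\alpha=1$. For such a pair, Lemma 9 gives $\operatorname{tr}M\le D^2(2n+1)^2$.

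To bound the second term, use (6) to construct $z_t\in\mathbb B$ with $V_0z_{t+1}=V_1z_t\pm\xi^i$. The signs are independent and fair, and $z_t$ depends only on earlier signs. With $x_t=V_0z_t$,
$$0\le\mathbb E\,z_t^\top Mz_t\le1-\mathbb E\,x_t^\top Px_t+\mathbb E\,x_{t+1}^\top Px_{t+1}-\xi^{i\top}P\xi^i.$$
Averaging over $t$ gives $\xi^{i\top}P\xi^i\le1$, and hence $\operatorname{tr}(P\Xi)\le n^2$.

The dual is thus bounded by $10D^4$. It is strictly feasible, as a small positive multiple of the identity for $P$ shows. By conic duality [18], the primal has a solution $Z$ with $\operatorname{tr}Z\le10D^4$. Then 1) and 2) hold for
$$S:=(2Z)^{1/2},\qquad G:=(V_0S^2V_0^\top-V_1S^2V_1^\top)^{1/2}.$$

To construct $R$, fix $\alpha<1$ and minimize $\sum_t|z_t|^2$ subject to $V_0z_0=x$ and $V_0z_{t+1}=\alpha V_1z_t$. The minimum is finite: by (6) there is a bounded sequence for $\alpha=1$, and we may multiply it by $\alpha^t$. The minimizer is unique and linear in $x$. Write $Rx$ for its first term and $x^\top Px$ for the minimum. Bellman's principle gives $M\succeq0$ and $M^{1/2}R=0$, and the minimizer is $z_l=(\alpha F)^lRx$. Therefore

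$$\sum_l|(\alpha F)^lRG|_{\mathrm F}^2=\operatorname{tr}(PG^2)\le\operatorname{tr}\big((I-M)S^2\big)\le20D^4.\tag{10}$$

Since $V_0W=0$, definition (8) and Lemma 9 give
$$|Wz|\le|M^{1/2}Wz|=|M^{1/2}z|\le(2n+1)\|z\|.$$

Now apply the inverse of (9) along the sequence $z_l=(\alpha F)^lWz$. It satisfies $V_0z_0=0$, $M^{1/2}z_0=M^{1/2}z$, and $M^{1/2}z_l=0$ for $l\ge1$. Hence

$$(\alpha F)^lW=h_lM^{1/2},\tag{11}$$

where $h_l$ is now the impulse response of $U^\top$.

As $\alpha\uparrow1$, the matrices $M$, $U$ and $W$ stay bounded. So does $R$, because $RV_0=I-W$ and $V_0$ is onto. Pass to a subsequence along which all four converge. Then (10) and Fatou's lemma give 3). Identity (11) passes to the limit, and gives 4) by Lemmas 8 and 9. ∎

We shall use the identities $V_0W=0$, $WR=0$ and $W^2=W$ without further comment.

## Appendix II
## From Moment Equations to an Exact Trajectory

In this appendix, $p$ is an integer with $4D\le p\le N$. The measure $\mu\in\mathcal P(\mathbb K)$ satisfies $|\langle\mu,\mathsf L^\star u_i\rangle|\le\eta$ for all $i$, where $\eta>0$. We put
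$$\eta':=N^{7D}\eta,\qquad[Y]_p:=(\mathbb E|Y|^p)^{1/p}.$$

*Lemma 11:* There are random variables $z,\tilde z\in\mathbb R^D$, $\xi,\zeta\in\mathbb R^n$ and $\iota\in\{0,1\}$ with the following properties.

1) The law of $z$ is $\mu$. The vector $\xi$ has the noise law and is independent of $(z,\tilde z)$.

2) The vectors $V_0\tilde z$ and $V_1\tilde z+\xi+G\zeta$ have the same law, and $\mathbb E[\zeta\,|\,\tilde z]=0$.

3) $|\tilde z|\le5D^2$, $|\zeta|\le2$ and $\mathbb P(\iota=1)\le\eta'$.

4) $[(1-\iota)(\tilde z-z)]_p\le65D^2p/N$ and $[(1-\iota)\zeta]_p\le13p/N$.

*Proof:* *Step 1: the sphere.* Let $\mathbb S$ be the unit sphere in $\mathbb R^D\times\mathbb R^n\times\mathbb R$, with points $w=(\omega,v,v_0)$ and uniform probability $\sigma$. Its dimension is $q:=D+n$. Define linear maps
$$E_0w:=V_0S\omega,\qquad E_1w:=V_1S\omega+Gv.$$
The map $E_0$ is onto, and $E_0E_0^\top=E_1E_1^\top$ by Lemma 10. Hence $E_1=E_0O$ for an orthogonal matrix $O$.

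Let $\mathcal H$ be the space of polynomials of degree at most $N$ restricted to $\mathbb S$. Let $\mathcal V_0$ be the space of functions

$$\psi(w)=u(E_0w)-u(E_1w)+g(\omega)^\top v\tag{12}$$

with $u$ and $g$ measurable and locally bounded. Let $\mathcal V\subset\mathcal H$ be the subspace where $u$ and $g$ are polynomials of degree at most $N$ and $N-1$, respectively. By symmetry, all functions in $\mathcal V_0$ have $\sigma$-integral zero.

For a univariate polynomial $\phi$ of degree at most $N$, let
$$K_\phi f(w):=\int\phi(w^\top w')f(w')\,\sigma(\mathrm dw').$$
This is a polynomial of degree at most $N$ in $w$, and $K_\phi$ commutes with orthogonal maps. We claim that

$$K_\phi\mathcal V_0\subset\mathcal V.\tag{13}$$

Indeed, $K_\phi(u\circ E_0)$ is invariant under the orthogonal group of $\ker E_0$. It is therefore a polynomial in $E_0w$ and in the squared norm of the component of $w$ in $\ker E_0$. On $\mathbb S$, that squared norm is a quadratic polynomial in $E_0w$. Thus $K_\phi(u\circ E_0)=u'\circ E_0$ on $\mathbb S$, with $\deg u'\le N$. Composing with $O$ gives $K_\phi(u\circ E_1)=u'\circ E_1$ with the same $u'$.

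For the last term of (12), let $g$ be scalar and write $y=(v,v_0)$. The polynomial map $K_\phi(g(\omega)y)$ is equivariant under orthogonal transformations of $y$. So it has the form $g'(\omega,|y|^2)\,y$ for a polynomial $g'$. Substituting $|y|^2=1-|\omega|^2$ leaves a coefficient of degree at most $N-1$ in $\omega$. This proves (13).

The orthogonal projection of $L^2(\sigma)$ onto $\mathcal H$ is of the form $K_\phi$. Consequently,

$$f\in\mathcal H\text{ and }f\perp\mathcal V\quad\Longrightarrow\quad f\perp\mathcal V_0.\tag{14}$$

*Step 2: the kernel.* Put $j:=\lfloor N/p\rfloor+1\ge2$. From now on, $\phi$ is the Jackson kernel
$$\phi(\cos\vartheta)\ \propto\ \left(\frac{\sin(j\vartheta/2)}{j\sin(\vartheta/2)}\right)^{2p},$$
normalized so that $K_\phi1=1$. It is nonnegative and has degree $p(j-1)\le N$. Under this kernel, the angle $\vartheta$ between $w$ and $w'$ has density proportional to $\phi(\cos\vartheta)\sin^{q-1}\vartheta$.

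Write $s=j\vartheta/\pi$. The quotient in parentheses is at most $\min\{1,1/s\}$ in absolute value. For $s\le1$ it is at least $2/\pi$, and also $\sin\vartheta\ge2\vartheta/\pi$. Since $p\ge2q$,
$$\mathbb E\,s^p\le\Big(\frac\pi2\Big)^{2p+q-1}q\Big(\frac1{p+q}+\frac1{p-q}\Big)\le4^p.$$
Hence, for every $w\in\mathbb S$,

$$[w'-w]_p\le4\pi/j\le13p/N.\tag{15}$$

*Step 3: the residual.* Draw $z\sim\mu$ and $\xi$ independently. Let $w=(S^{-1}z,G^+\xi,v_0)\in\mathbb S$ with $v_0\ge0$, which is possible by Lemma 10.

Let $\psi\in\mathcal V$ be as in (12). For any fixed $z\in\operatorname{conv}\mathbb K$, the average of $\psi(w)$ over $\xi$ is $\mathsf L^\star u(z)$, because $\mathbb E\xi=0$. So $|\mathsf L^\star u|\le\|\psi\|_\infty$ on $\operatorname{conv}\mathbb K$. Expanding $\mathsf L^\star u$ in the orthonormal basis gives

$$|\mathbb E\,\psi(w)|=|\langle\mu,\mathsf L^\star u\rangle|\le\eta\sqrt k\,\|\psi\|_\infty.\tag{16}$$

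The function $f_0(w'):=\mathbb E\,\phi(w^\top w')$ is a probability density in $\mathcal H$. Let $f_1$ be its orthogonal projection onto $\mathcal V$. By (13) and (16),
$$\|f_1\|_2^2=\int f_0f_1\,\mathrm d\sigma=\mathbb E\,K_\phi f_1(w)\le\eta\sqrt k\,\|f_1\|_\infty.$$
Rotation invariance of $\mathcal H$ gives $\|f_1\|_\infty^2\le\dim\mathcal H\cdot\|f_1\|_2^2$. Therefore
$$\|f_1\|_\infty\le\eta\sqrt k\,\dim\mathcal H\le\eta(N+1)^{n/2+q+1}\le\eta'.$$

*Step 4: the coupling.* Let $\iota$ be independent of $w$, with $\mathbb P(\iota=1)=\eta'/(1+\eta')$. Draw $\tilde w=(\tilde\omega,\tilde v,\tilde v_0)$ as follows.

- If $\iota=0$, use the density $\phi(w^\top\cdot)$.
- If $\iota=1$, use the density $1-f_1/\eta'$, independently of $w$.

Set $\tilde z:=S\tilde\omega$ and $\zeta:=\tilde v-G^+\xi$.

The kernel is invariant under orthogonal transformations of $(v,v_0)$, and these act transitively on the points of $\mathbb S$ with a given $\omega$. So the conditional law of $\tilde\omega$ given $w$ depends only on $\omega=S^{-1}z$. This proves 1).

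The density of $\tilde w$ is $(f_0-f_1+\eta')/(1+\eta')$. It lies in $\mathcal H$ and is orthogonal to $\mathcal V$, so by (14) it is orthogonal to $\mathcal V_0$. Hence $E_0\tilde w$ and $E_1\tilde w$ have the same law, and $\mathbb E[\tilde v\,|\,\tilde\omega]=0$. Together with 1) and $\mathbb E\xi=0$, this proves 2). Parts 3) and 4) follow from $|S|\le5D^2$ and (15). ∎

We now iterate this coupling and cancel the artificial noise $G\zeta$ by feedback.

*Lemma 12:* There are a trajectory $z^\circ$ and a causal sequence $(z_t)$, each $z_t$ having law $\mu$, with the following properties for all $t$. First, $Wz_t^\circ\in5D^3\,W\mathbb B$. Second, $z_t^\circ-z_t=Y_t+Y_t'$, where

$$(\mathbb E\|Y_t\|^p)^{1/p}\le\frac{200D^3p^{3/2}}N,\qquad(\mathbb E\|Y_t'\|^2)^{1/2}\le20D^3\sqrt{\eta'}.\tag{17}$$

*Proof:* All conditional laws below are those of Lemma 11. Draw $\tilde x_0$ from the law of $V_0\tilde z$. At time $t$:

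1. Draw $(z_t,\tilde z_t)$ conditionally on $V_0\tilde z=\tilde x_t$.
2. Once the true noise $\xi_t$ is known, draw $(\zeta_t,\iota_t)$ conditionally on $(z_t,\tilde z_t,\xi_t)$.
3. Put $\tilde x_{t+1}:=V_1\tilde z_t+\xi_t+G\zeta_t$.

By parts 1) and 2) of Lemma 11 and induction, the five variables at each time have the joint law of that lemma. Their conditional law given the past depends only on $\tilde x_t$. Hence the $\zeta_t$ are martingale differences.

Define
$$e_t:=\sum_{s<t}F^{t-1-s}RG\zeta_s,\qquad z_t^\circ:=\tilde z_t-e_t.$$
Since $e_{t+1}=R(V_1e_t+G\zeta_t)$, the sequence $z^\circ$ is a trajectory. Also $Wz_t^\circ=W\tilde z_t\in5D^3\,W\mathbb B$.

Write $\zeta_t=\zeta_t'+\zeta_t''$, where $\zeta_t'$ and $\zeta_t''$ are $(1-\iota_t)\zeta_t$ and $\iota_t\zeta_t$ minus their conditional means given the past. Then $[\zeta_t']_p\le26p/N$ and $[\zeta_t'']_2\le2\sqrt{\eta'}$. Split $e_t=e_t'+e_t''$ accordingly.

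For real martingale differences $X_s$ and $p\ge2$, Rio's inequality [17] states that
$$\Big[\sum_sX_s\Big]_p^2\le(p-1)\sum_s[X_s]_p^2.$$
Apply it to each coordinate, sum over the coordinates, and use part 3) of Lemma 10. This gives
$$[e_t']_p\le130D^2p^{3/2}/N,\qquad[e_t'']_2\le10D^2\sqrt{\eta'}.$$
Take $Y_t:=(1-\iota_t)(\tilde z_t-z_t)-e_t'$ and $Y_t':=\iota_t(\tilde z_t-z_t)-e_t''$. Then (17) follows from Lemma 11 and $\|\cdot\|\le D|\cdot|$. ∎

## Appendix III
## Restoring the Constraints and Proof of Theorem 4

The trajectory $z^\circ$ may leave $\mathbb K$. In case (b), one could respond to each violation by retreating to $\bar z$ and returning slowly. The cost of this would grow with the slowest time scale of the system. The next lemma avoids that loss by treating the scales $T_1,\dots,T_n$ in turn.

*Lemma 13:* Assume case (b). For $\theta\in(0,1)$, put
$$\delta:=\frac{\theta r}{n+2},\qquad B:=18\cdot3^nD^5,\qquad H:=\frac{28nB^2}{\delta^2}.$$
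Let $z^\circ$ and $z$ be as in Lemma 12, and suppose that $\mathbb P(\|z_t^\circ-z_t\|>\delta)\le\varrho$ for all $t$. Then there is a trajectory $y$ in $\mathbb K$ with
$$\mathbb E\|y_t-z_t\|\le\mathbb E\|z_t^\circ-z_t\|+\theta+3H^{n+1}\varrho\qquad\text{for all }t.$$

*Proof:* *Step 1: nested tubes.* Run $\bar z$ with the same noise as $z^\circ$. For $j=0,\dots,n+1$, define
$$\mathbb K_t^j:=(1-\theta)\mathbb K+\theta\bar z_t+(j+1)\delta\,\mathbb B.$$
These random compact convex sets lie in $\mathbb K$, because $(j+1)\delta\le\theta r$. By (3) and (6), almost surely

$$V_1\mathbb K_t^j+\xi_t\subset V_0\mathbb K_{t+1}^j.\tag{18}$$

We construct trajectories $y^0,\dots,y^{n+1}$. Say that $y^j$ has a *violation* at time $t$ if $y_t^j\notin\mathbb K_t^j$. Each $y^j$ will have no violation at time $0$, and will satisfy $Wy_t^j\in5D^3\,W\mathbb B$.

Put $T_0:=1$ and $\tau_j:=\lfloor T_j\rfloor$ for $0\le j\le n$. Let $\varrho_j$ be the supremum, over all windows of $\tau_j$ consecutive times, of the probability that $y^j$ has a violation in the window.

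If $\|z_0^\circ-z_0\|\le\delta$, let $y^0:=(1-\theta)z^\circ+\theta\bar z$. Otherwise let $y^0:=\bar z$. This choice depends only on the seed, so $y^0$ is a trajectory. It has the two required properties, and

$$\varrho_0\le\varrho,\qquad\mathbb E\|y_t^0-z_t\|\le\mathbb E\|z_t^\circ-z_t\|+\theta+\varrho.\tag{19}$$

*Step 2: a backup sequence.* Suppose that $y^j$ is given, with $j\le n$. Put $\gamma:=\delta/(2BnT_j)$. We define weights $\beta_t\in[0,1]$, backup points $b_t\in\mathbb K_t^j$, and the mixture
$$\hat y_t:=(1-\beta_t)y_t^j+\beta_tb_t.$$
Start with $\beta_0=0$ and $b_0=y_0^j$. For $t\ge1$ there are two cases.

- If there is no violation at $t$, put $\beta_t=(1-\gamma)\beta_{t-1}$ and require $V_0b_t=V_1b_{t-1}+\xi_{t-1}$.
- If there is a violation at $t$, put $\beta_t=1$ and require $V_0b_t=V_1\hat y_{t-1}+\xi_{t-1}$.

Let $b_t$ be the point of least Euclidean norm in $\mathbb K_t^j$ that meets the requirement. By (18) and induction, such a point exists and $\hat y_t\in\mathbb K_t^j$. The construction is causal.

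*Step 3: making the mixture exact.* Put $\Delta_t:=\hat y_t-y_t^j=\beta_t(b_t-y_t^j)$. In both cases of Step 2,
$$V_0\Delta_t=(1-\gamma_t)V_1\Delta_{t-1},$$
where $\gamma_t=\gamma$ in the first case and $\gamma_t=0$ in the second. Thus $\Delta_t=W\Delta_t+(1-\gamma_t)F\Delta_{t-1}$. Since $\Delta_0=0$,

$$\Delta_t=\sum_{s\le t}\Big(\prod_{s<i\le t}(1-\gamma_i)\Big)F^{t-s}W\Delta_s.\tag{20}$$

Define

$$y_t^{j+1}:=y_t^j+\sum_{s\le t}F^{t-s}W\Delta_s.\tag{21}$$

This is a trajectory, because $V_0W=0$ and $V_0F=V_1$. It satisfies $y_0^{j+1}=y_0^j$ and $Wy_t^{j+1}=W\hat y_t\in W\mathbb B$, so it has the two required properties.

We have $W\Delta_s\in6D^3\beta_s\,W\mathbb B$. Part 4) of Lemma 10 therefore gives

$$\|F^lW\Delta_s\|\le B\,\kappa(l)\,\beta_s.\tag{22}$$

Split $\kappa=\kappa^{\mathrm f}+\kappa^{\mathrm s}$ into a fast and a slow part, where $\kappa^{\mathrm f}$ collects the terms of (7) with $I\subset\{1,\dots,j\}$. Then $\sum_ll\,\kappa^{\mathrm f}(l)\le nT_j$. At lag $l$, the coefficients in (20) and (21) differ by at most $\min\{1,\gamma l\}$. Hence

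$$\|y_t^{j+1}-\hat y_t\|\le\frac\delta2+Bf_t,\qquad f_t:=\sum_{s\le t}\kappa^{\mathrm s}(t-s)\beta_s.\tag{23}$$

Since $\mathbb K_t^{j+1}=\mathbb K_t^j+\delta\mathbb B$, a violation of $y^{j+1}$ at time $t$ forces $Bf_t>\delta/2$. For $j=n$ we have $\kappa^{\mathrm s}=0$. So $y^{n+1}$ has no violations and stays in $\mathbb K$.

*Step 4: the probability of violations.* The weight $\beta_t$ equals $(1-\gamma)^{t-s}$, where $s\le t$ is the last violation of $y^j$. It is zero if there has been none. Divide the past into windows of length $\tau_j\ge T_j/2$. Then

$$\mathbb E\beta_t\le\varrho_j\sum_{i\ge0}(1-\gamma)^{i\tau_j}\le\varrho_j\Big(1+\frac1{\gamma\tau_j}\Big)\le\frac{5Bn}\delta\,\varrho_j.\tag{24}$$

By (21) and (22), it follows that $\mathbb E\|y_t^{j+1}-y_t^j\|\le H\varrho_j$.

Now let $j<n$. For each $i\in I$ we have $g_I(l+1)\ge(1-1/T_i)g_I(l)$, because this holds for the geometric factor and is preserved by convolution. Every set $I$ contributing to $\kappa^{\mathrm s}$ contains an index above $j$. Therefore
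$$f_{t+1}\ge(1-1/T_{j+1})f_t.$$
Also $(1-1/T)^{l}\ge1/e$ for integers $0\le l\le T-1$. So a violation of $y^{j+1}$ anywhere in the window of length $\tau_{j+1}$ ending at $t$ forces $Bf_t>\delta/(2e)$. Markov's inequality and (24) give
$$\varrho_{j+1}\le\frac{2eB}\delta\cdot\frac{5Bn}\delta\,\varrho_j\le H\varrho_j.$$
The ratio $T_{j+1}/T_j$ does not appear in this bound.

Summing over the stages gives
$$\mathbb E\|y_t^{n+1}-y_t^0\|\le\sum_{j=0}^nH^{j+1}\varrho\le2H^{n+1}\varrho.$$
Together with (19), this proves the lemma for $y:=y^{n+1}$. ∎

*Proof of Theorem 4:* Put $\eta:=N^{-CD^2}$. It suffices to find a trajectory $y$ in $\mathbb K$ with $\mathbb E\|y_t-z_t\|\le\varepsilon$ for all $t$, where $z_t\sim\mu$ is as in Lemma 12. All constants implicit in $O(\cdot)$ below are absolute.

*Case (a).* Take $p=4D$. For $C$ large, we have $p\le N$ and $\sqrt{\eta'}\le1/N$. Then (17) gives
$$\varepsilon_0:=\sup_t\mathbb E\|z_t^\circ-z_t\|=O(D^5/N).$$
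Let $a_t$ be the action component of $z_t$. Let $x_0:=V_0z_0$, and let $x_t$ follow (2). By (3) and the product structure, $y_t:=(x_t,a_t)$ is a trajectory in $\mathbb K$. Writing $z_t^\circ=(x_t^\circ,a_t^\circ)$, we have

$$x_t-x_t^\circ=\Phi^t(x_0-x_0^\circ)+\sum_{s<t}\Phi^{t-1-s}\Gamma(a_s-a_s^\circ).\tag{25}$$

Here $\mathbb B$ is a product $\mathbb B_X\times\mathbb B_A$, and (6) gives $\Phi\mathbb B_X+\Gamma\mathbb B_A\subset\mathbb B_X$. Equip $\mathbb R^n$ and $\mathbb R^m$ with the norms having these unit balls. Then $\|\Phi\|\le1$. Moreover, every finite sum $\sum_l\pm\Phi^l\Gamma b$ with $b\in\mathbb B_A$ lies in $\mathbb B_X$.

Choose Auerbach bases of both spaces, that is, bases of unit vectors whose coordinate functionals have norm one. By choosing the signs, we see that each matrix entry of $\Phi^l\Gamma$ has absolute sum over $l$ at most one. Hence $\sum_l\|\Phi^l\Gamma\|\le nm$. Now (25) gives
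$$\mathbb E\|y_t-z_t\|\le(2+nm)\varepsilon_0=O(D^7/N),$$
which is at most $\varepsilon$ for $C$ large.

*Case (b).* Take $\theta=\varepsilon/4$ in Lemma 13, so that $\delta\ge r\varepsilon/(12D)$. Note that $r\le1/2$, since $\mathbb K$ has diameter one. Let $p$ be the least integer with
$$p\ge4D,\qquad e^{-p}\le\frac{\varepsilon}{24H^{n+1}}.$$
Then $p=O\big(D^2\log(2/(r\varepsilon))\big)$. In particular $e^p\le N^{O(D^2)}$. For $C$ large, (5) and $\eta'=N^{7D-CD^2}$ therefore give
$$p\le N,\qquad\frac{200D^3p^{3/2}}N\le\frac\delta{2e},\qquad20D^3\sqrt{\eta'}\le\frac\delta2e^{-p/2}.$$

By (17) and Markov's inequality, each of $\|Y_t\|$ and $\|Y_t'\|$ exceeds $\delta/2$ with probability at most $e^{-p}$. Also $\mathbb E\|z_t^\circ-z_t\|\le\delta\le\varepsilon/4$. Lemma 13 with $\varrho=2e^{-p}$ gives a trajectory $y$ in $\mathbb K$ with
$$\mathbb E\|y_t-z_t\|\le\frac\varepsilon4+\frac\varepsilon4+6H^{n+1}e^{-p}\le\varepsilon.$$
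This completes the proof. ∎

## References

[1] T. Sutter, P. Mohajerin Esfahani, and J. Lygeros, "Approximation of constrained average cost Markov control processes," in *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

[2] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*. Springer, 1999.

[3] O. Hernández-Lerma and J. B. Lasserre, "Approximation schemes for infinite linear programs," *SIAM Journal on Optimization*, vol. 8, no. 4, pp. 973–988, 1998.

[4] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, and J. Lygeros, "From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming," *SIAM Journal on Optimization*, vol. 28, 2018. arXiv:1701.06379.

[5] N. Saldi, "Finite-state approximations to discounted and average cost constrained Markov decision processes," *IEEE Transactions on Automatic Control*, vol. 64, 2019. arXiv:1807.02994.

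[6] A. D. Kara and S. Yüksel, "Approximations and learning for continuous state and action MDPs under average cost criteria," arXiv:2308.07591.

[7] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems & Control Letters*, vol. 100, pp. 1–5, 2017.

[8] M. Korda, D. Henrion, and I. Mezić, "Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes," *Journal of Nonlinear Science*, vol. 31, 2021.

[9] V. S. Borkar, V. Gaitsgory, and I. Shvartsman, "LP formulations of discrete time long-run average optimal control problems: The non-ergodic case," arXiv:1812.04790.

[10] M. Kamgarpour and T. Summers, "On infinite dimensional linear programming approach to stochastic control," arXiv:1611.10164.

[11] D. J. Newman and H. S. Shapiro, "Jackson's theorem in higher dimensions," in *On Approximation Theory*. Birkhäuser, 1964, pp. 208–219.

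[12] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," *Mathematical Programming*, vol. 190, pp. 331–360, 2021.

[13] H.-O. Kreiss, "Über die Stabilitätsdefinition für Differenzengleichungen die partielle Differentialgleichungen approximieren," *BIT*, vol. 2, pp. 153–181, 1962.

[14] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

[15] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, pp. 219–224, 2005.

[16] S. Müller, "A sharp version of Zhang's theorem on truncating sequences of gradients," *Transactions of the American Mathematical Society*, vol. 351, pp. 4585–4597, 1999.

[17] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *Journal of Theoretical Probability*, vol. 22, pp. 146–163, 2009.

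[18] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.
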